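# Generic uniqueness of the nth order tensor decomposition with linear independence in one mode: a short proof and an asymptotic rank bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decompositions of an nth order tensor into R rank-1 terms, where one component matrix has rank R and the others are generic. The main theorem of Stegeman [*SIAM J. Matrix Anal. Appl.*, 31 (2010), pp. 2498–2516] makes two assertions under a bound R(R−1)/2 ≤ q, with q depending on the dimensions: the decomposition is unique, and a certain matrix U has full column rank. We give a short, self-contained proof of the first assertion in its entire range. We do not prove the second in its entire range, and we point out a gap in its published proof. We do prove it under a smaller explicit bound for all dimensions. We also prove it under R(R−1)/2 ≤ (1−ε)q, for any fixed ε > 0, if either all generic modes are sufficiently large or sufficiently many of them have dimension at least two.

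**Key words.** tensor decomposition, generic uniqueness, Candecomp, Parafac, compound matrix

**AMS subject classifications.** 15A18, 15A69

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $n\ge3$. We study the decomposition

$$
\underline{\mathbf X}=\sum_{r=1}^R \mathbf a_r^{(1)}\otimes\cdots\otimes\mathbf a_r^{(n)},\qquad \mathbf a_r^{(j)}\in\mathbb F^{I_j}, \tag{1.1}
$$

with component matrices $\mathbf A^{(j)}=[\mathbf a_1^{(j)}|\cdots|\mathbf a_R^{(j)}]$. It is called *unique* if every decomposition of $\underline{\mathbf X}$ into $R$ terms arises from it by reordering the terms and rescaling the vectors within each term. A property is *generic* if it holds outside a proper algebraic subset of the parameter space.

The classical uniqueness condition is that of Kruskal [9]. When $\mathbf A^{(n)}$ has rank $R$, much weaker conditions suffice. They were found by Jiang and Sidiropoulos [7] for $n=3$, by De Lathauwer [5] for $n=3,4$, and by Stegeman [10] for all $n$. These authors build a matrix $\mathbf U$ from the first $n-1$ component matrices, and show that its full column rank implies uniqueness. Theorem 5.5 of [10] states that, for generic $\mathbf A^{(1)},\dots,\mathbf A^{(n-1)}$, $\operatorname{rank}\mathbf A^{(n)}=R$, and $R$ satisfying the bound (2.2) below,

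- **(A)** the decomposition is unique;
- **(B)** $\mathbf U$ has full column rank.

In [10], (A) is deduced from (B). The argument for (B) deletes the rows of $\mathbf U$ that satisfy certain fixed linear relations, and takes the remaining matrix to have maximal rank by genericity. This step is not justified. For example, the rows of a generic skew-symmetric $3\times3$ matrix satisfy no fixed linear relation, yet the matrix is singular.

The difficulty is already present for $n=3$. Johnston, Lovitz, and Vijayaraghavan [8] found a counterexample to a lemma on which the proof in [5] depends, and obtained full column rank for $R\le\frac14(I_1-1)(I_2-1)$. Dastidar, Weicht, and Wein [4] reached $R\le\frac12(I_1-1)(I_2-2)$. They leave the threshold, including its expected leading term $I_1I_2/\sqrt2$, as an open problem. An alternative argument for $n=3$ is offered in [11]; we do not rely on it.

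Assertion (A) can be approached without $\mathbf U$. Over $\mathbb C$ and for large $I_n$, Bocci, Chiantini, and Ottaviani [2, Proposition 8.1] obtain generic uniqueness from the generalized trisecant lemma [3, Theorem 2.6]. The same route is noted in [8], and Domanov and De Lathauwer [6, Corollary 1.7] treat $n=3$ over both fields. Our proof of (A) follows this line, but replaces the trisecant lemma by a direct count of equations and unknowns, using the implicit function theorem. It is a specialization of the familiar tangent space argument, and the resulting uniqueness bound is not new. No permutation lemma and no classification of minors is needed.

For (B) we fall short of the exact bound, so this paper is not a proof of all of [10, Theorem 5.5]. We prove (B) up to a factor $1-\varepsilon$ in the bound, provided that all generic modes are large or that there are many nontrivial ones. To our knowledge this is new. For $n=3$ and $\min(I_1,I_2)\to\infty$, it gives the constant $1/\sqrt2$ asked for in [4].

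## 2. Roadmap of results

Put $k=n-1$ and $V=\mathbb F^{I_1}\otimes\cdots\otimes\mathbb F^{I_k}$. We write

$$
\mathbf x_r=\mathbf a_r^{(1)}\otimes\cdots\otimes\mathbf a_r^{(k)}\in V,\qquad
N=\prod_{j=1}^k I_j,\qquad H=\prod_{j=1}^k\binom{I_j+1}{2},\qquad \delta=1+\sum_{j=1}^k(I_j-1).
$$

The nonzero rank-1 tensors in $V$ form a manifold of dimension $\delta$.

Let $m(\mathbf A)$ be the matrix of $2\times2$ minors of $\mathbf A$, with rows and columns indexed by pairs of rows and pairs of columns of $\mathbf A$. Let $\odot$ be the columnwise Kronecker product. The matrix $\mathbf U$, called $\mathbf U^{(n-1)}$ in [10], is the vertical stack of the blocks

$$
\mathbf U_j=m\Big(\bigodot_{i\le k,\ i\ne j}\mathbf A^{(i)}\Big)\odot m(\mathbf A^{(j)}),\qquad j=1,\dots,k. \tag{2.1}
$$

It has one column $\mathbf u_{gh}$ for each pair $g<h$. The bound (5.4) of [10] is

$$
\binom R2\le q,\qquad q:=\sum_{J\subseteq\{1,\dots,k\},\ |J|\ge2}(2^{|J|-1}-1)\prod_{j\in J}\binom{I_j}2\prod_{j\notin J}I_j. \tag{2.2}
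$$

Extend this sum to all subsets $J$. Singletons add nothing and the empty set adds $-N/2$. Since $2\binom I2+I=I^2$ and $\binom I2+I=\binom{I+1}2$, the extended sum equals $N^2/2-H$. Hence

$$
q=\binom{N+1}{2}-H. \tag{2.3}
$$

A generic mode of dimension one only rescales the $\mathbf x_r$, and can be dropped. If fewer than two generic modes remain, then (2.2) forces $R=1$, and (A) and (B) are trivial. From now on we therefore assume $k\ge2$, $I_1,\dots,I_k\ge2$, and $R\ge2$.

**Theorem 2.1.** *Let $\mathbf A^{(1)},\dots,\mathbf A^{(k)}$ be generic, and let $\mathbf A^{(n)}$ be any matrix of rank $R$. If (2.2) holds, or if $R\le N-\delta$, then the decomposition (1.1) is unique.*

**Theorem 2.2.** *Let $\mathbf A^{(1)},\dots,\mathbf A^{(k)}$ be generic.*

(i) *If $R\le N$ and $\binom{N-R+2}{2}>H-N$, then $\mathbf U$ has full column rank.*

(ii) *For each $\varepsilon\in(0,1)$ there is a $K$, depending only on $\varepsilon$, with the following property. If $k\ge K$ or $\min_{j\le k}I_j\ge K$, and if $\binom R2\le(1-\varepsilon)q$, then $\mathbf U$ has full column rank.*

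Section 3 derives the deterministic uniqueness conditions. Section 4 proves Theorem 2.1. Section 5, which is independent of section 4, proves Theorem 2.2. It shows that one dependency among the columns of $\mathbf U$ produces many dependencies when further terms are added, and then constructs examples with too few dependencies. Section 6 discusses what remains open.

## 3. Uniqueness conditions for a given decomposition

We first describe the null space of $\mathbf U$, in the spirit of [5, 8]. Let $P_j$ be the operator on $V\otimes V$ that exchanges the two copies of $\mathbb F^{I_j}$. Let $S$ be the subspace fixed by all $P_j$. It is the tensor product of the spaces of symmetric $I_j\times I_j$ matrices, so $\dim S=H$. Its elements are symmetric, because $P_1\cdots P_k$ exchanges the two copies of $V$. It contains $\mathbf x\otimes\mathbf x$ for every rank-1 tensor $\mathbf x$.

For $\mathbf c=(c_{gh})_{g<h}$, put $C(\mathbf c)=\sum_{g<h}c_{gh}(\mathbf x_g\otimes\mathbf x_h+\mathbf x_h\otimes\mathbf x_g)$. Fix $j$ and write $\mathbf x_r=\mathbf a_r\otimes\mathbf b_r$, where $\mathbf a_r$ is the mode-$j$ vector. After reordering factors,

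$$
C(\mathbf c)-P_jC(\mathbf c)=\sum_{g<h}c_{gh}\,(\mathbf a_g\otimes\mathbf a_h-\mathbf a_h\otimes\mathbf a_g)\otimes(\mathbf b_g\otimes\mathbf b_h-\mathbf b_h\otimes\mathbf b_g).
$$

Apart from signs, repetitions, and zeros, the entries on the right are those of $\mathbf U_j\mathbf c$. Therefore

$$
\mathbf U\mathbf c=\mathbf 0\iff C(\mathbf c)\in S. \tag{3.1}
$$

In particular $\operatorname{rank}\mathbf U\le q$ by (2.3), so (2.2) is necessary for (B).

The next lemma recovers Theorems 4.2 and 4.4 and Corollary 4.5 of [10]. Its main step is the standard column space argument; see, e.g., [2].

**Lemma 3.1.** *Let $\operatorname{rank}\mathbf A^{(n)}=R$. The following are equivalent.*

(a) *The decomposition (1.1) is unique.*

(b) *If $\sum_r d_r\mathbf x_r$ has rank at most 1, then at most one $d_r$ is nonzero.*

(c) *If $\mathbf U\tilde{\mathbf d}=\mathbf 0$, where $\tilde{\mathbf d}=(d_gd_h)_{g<h}$, then at most one $d_r$ is nonzero.*

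*In particular, full column rank of $\mathbf U$ implies uniqueness.*

*Proof.* Write $\mathbf w_r=\mathbf a_r^{(n)}$, and view $\underline{\mathbf X}$ as the matrix $\sum_r\mathbf x_r\mathbf w_r^T$.

Assume (b). No $\mathbf x_g$ vanishes, since otherwise $\mathbf x_g+\mathbf x_h$ would violate (b). So (b) also excludes every linear relation among the $\mathbf x_r$. The column space of $\underline{\mathbf X}$ is then $L=\operatorname{span}(\mathbf x_1,\dots,\mathbf x_R)$, of dimension $R$. In any other decomposition $\sum_{r=1}^R\mathbf y_r\mathbf v_r^T$, the rank-1 tensors $\mathbf y_r$ must be a basis of $L$. By (b) they are multiples of distinct $\mathbf x_r$, and linear independence then determines the $\mathbf v_r$. A nonzero rank-1 tensor determines its factors up to scaling, so (a) holds.

If (b) fails, let $\mathbf y=\sum_r d_r\mathbf x_r$ have rank at most 1, with $d_1d_2\neq0$, say. Then

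$$
\underline{\mathbf X}=\mathbf y\,(\mathbf w_1/d_1)^T+\sum_{r\ge2}\mathbf x_r\big(\mathbf w_r-(d_r/d_1)\mathbf w_1\big)^T .
$$

The vector $\mathbf w_2-(d_2/d_1)\mathbf w_1$ is not a multiple of any $\mathbf w_r$, so (a) fails.

Finally, for $\mathbf y=\sum_r d_r\mathbf x_r$ we have $\mathbf y\otimes\mathbf y-C(\tilde{\mathbf d})=\sum_r d_r^2\,\mathbf x_r\otimes\mathbf x_r\in S$. By (3.1), $\mathbf U\tilde{\mathbf d}=\mathbf 0$ if and only if $\mathbf y\otimes\mathbf y\in S$. This says that all $2\times2$ minors of all $k$ unfoldings of $\mathbf y$ vanish. Equivalently, $\mathbf y$ lies in a tensor product of $k$ lines. Thus (b) and (c) are equivalent. ∎

## 4. Generic uniqueness of the nth order decomposition

**Lemma 4.1.** *If $R\le N-\delta$, then condition (b) holds generically.*

*Proof.* Generically the $\mathbf x_r$ are linearly independent. By relabeling and scaling, it suffices to show for each $r$ with $2\le r\le R$ that the equation

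$$
\mathbf x_1+d_2\mathbf x_2+\cdots+d_r\mathbf x_r-\mathbf y=\mathbf 0 \tag{4.1}
$$

generically has no solution with all $d_i\ne0$ and $\mathbf y$ of rank 1. There are $r-1+\delta$ unknowns. We show that there are at least $r+\delta$ independent equations.

Let $T_i$ be the image of the derivative of $\mathbf x_i$ with respect to its $k$ factors. It contains $\mathbf x_i$. We claim that generically

$$
\dim\big(T_1+T_2+\operatorname{span}(\mathbf x_3,\dots,\mathbf x_r)\big)\ge r+\delta. \tag{4.2}
$$

This is a rank condition, so one example suffices. Take $\mathbf x_i=\mathbf e_i\otimes\cdots\otimes\mathbf e_i$ for $i=1,2$. Then $T_i$ is spanned by the $\delta$ standard basis tensors whose index differs from $(i,\dots,i)$ in at most one position. These two sets share at most two elements. Also $\delta\ge4$, since $\delta=3$ occurs only for the format $2\times2$, where $N-\delta=1<R$. So $T_1+T_2$ contains at least $2\delta-2\ge\delta+2$ basis tensors. Select $\delta+2$ of them, and take $r-2$ further basis tensors for $\mathbf x_3,\dots,\mathbf x_r$. This is possible because $r+\delta\le N$, and it proves (4.2).

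Let $M$ be the number of entries in the factors of $\mathbf x_1,\dots,\mathbf x_r$, and restrict to factors satisfying (4.2). As a function of the factors, the nonzero $d_i$, and $\mathbf y$, the left-hand side of (4.1) is defined on a manifold of dimension $M+r-1+\delta$. The image of its derivative contains $T_1+\cdots+T_r$, and so has dimension at least $r+\delta$ at every point. By the implicit function theorem, the solution set lies locally in a submanifold of dimension $M-1$. Its projection to the factor space $\mathbb F^M$ therefore has measure zero. The projection is semialgebraic for $\mathbb F=\mathbb R$ and constructible for $\mathbb F=\mathbb C$, so it lies in a proper algebraic subset. ∎

*Proof of Theorem 2.1.* For $R\le N-\delta$, combine Lemmas 3.1 and 4.1. Now assume (2.2), and put

$$
\Delta=\binom{N-\delta+1}{2}-q=H-\delta N+\binom\delta2 .
$$

If $\Delta>0$, then (2.2) implies $R\le N-\delta$ and we are done.

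For a single mode, $N=\delta$ and $\Delta=0$. Appending a mode of dimension $I$ replaces $(N,H,\delta)$ by $\big(IN,\binom{I+1}2H,\delta+I-1\big)$. By expansion, it replaces $\Delta$ by

$$
\binom{I+1}2\Delta+\binom I2(\delta-2)(N-\delta)+\binom{I-1}2\binom{\delta-1}2 .
$$

By induction, all three terms are nonnegative. The second is positive if at least two modes were already present, since then $N>\delta\ge3$. For $k=2$, the third gives $\Delta=\binom{I_1-1}2\binom{I_2-1}2$. Hence $\Delta>0$ unless $k=2$ and, say, $I_1=2$.

In that case $q=\binom{I_2}2$, so $R\le I_2$. Generically the columns of $\mathbf A^{(2)}$ are independent and those of $\mathbf A^{(1)}$ are pairwise independent. Then $\mathbf A^{(1)}\operatorname{diag}(\mathbf d)(\mathbf A^{(2)})^T$ has rank 2 as soon as two $d_r$ are nonzero. This is condition (b). ∎

## 5. Generic column rank of U

Let $z(r)$ be the generic nullity of $\mathbf U$ for a decomposition with $r$ terms. It is the smallest nullity over all choices of the factors. Assertion (B) says that $z(R)=0$.

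### 5.1. Counting redundant columns

**Lemma 5.1.** *If $z(R)>0$ and $r\ge R$, then $z(r)\ge\binom{r-R+2}{2}$.*

*Proof.* Treat the entries of the factors as indeterminates, so that generic ranks are ranks over the field of rational functions. The column $\mathbf u_{gh}$ depends only on terms $g$ and $h$, and is symmetric in them.

With $R$ terms, some column is a linear combination of the others. After relabeling, this column is $\mathbf u_{R-1,R}$. Every other column $\mathbf u_{gh}$ has $g\le R-2$.

Now take $r$ terms. For any $R-1\le g'<h'\le r$, rename the indeterminates of terms $R-1$ and $R$ to those of terms $g'$ and $h'$. This shows that $\mathbf u_{g'h'}$ lies in the span of the columns $\mathbf u_{gh}$ with $g\le R-2$. There are $\binom{r-R+2}2$ such pairs $(g',h')$. ∎

**Lemma 5.2.** *Let $\mathbf x_1,\dots,\mathbf x_r$ be linearly independent rank-1 tensors with span $L$. Their matrix $\mathbf U$ has nullity $\dim((L\otimes L)\cap S)-r$. In particular, this number is an upper bound for $z(r)$.*

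*Proof.* Each symmetric element of $L\otimes L$ has a unique expression $\sum_g d_g\,\mathbf x_g\otimes\mathbf x_g+C(\mathbf c)$. By (3.1), it lies in $S$ exactly when $\mathbf U\mathbf c=\mathbf 0$. ∎

### 5.2. An intersection lemma

Take $2k$ nonzero finite-dimensional spaces $E_j^0,E_j^1$, $j=1,\dots,k$, and put $E=\bigotimes_j(E_j^0\otimes E_j^1)$. For $\sigma\in\{0,1\}^k$, let $\bar\sigma$ be the complementary string and let $E_\sigma=\bigotimes_jE_j^{\sigma_j}$. Reordering factors identifies each $E_\sigma\otimes E_{\bar\sigma}$ with $E$.

The proof of the next lemma splits one factor into a direct sum and specializes rank-1 tensors to the summands. Abo, Ottaviani, and Peterson [1] use this device for secant varieties.

**Lemma 5.3.** *Let $p_\sigma\in[0,1]$, $\sigma\in\{0,1\}^k$, be rational numbers with*

$$
\sum_\sigma(1-p_\sigma p_{\bar\sigma})\ge2. \tag{5.1}
$$

*There is a positive integer $D$ such that the following holds whenever all $\dim E_j^e$ are multiples of $D$. The numbers $p_\sigma\dim E_\sigma$ are integers, and if each $L_\sigma\subseteq E_\sigma$ is spanned by that many generic rank-1 tensors, then*

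$$
\bigcap_\sigma\,(L_\sigma\otimes L_{\bar\sigma})=\{\mathbf 0\}\quad\text{in }E. \tag{5.2}
$$

*Proof.* For independent spanning sets, (5.2) says that a homogeneous linear system, with coefficients polynomial in the factors, has only the zero solution. So one example with independent spanning sets suffices.

If some $p_\sigma=0$, then (5.2) is trivial and any common denominator serves as $D$. Otherwise we use induction on the number of $\sigma$ with $p_\sigma<1$.

These $\sigma$ cannot all belong to a single complementary pair $\{\rho,\bar\rho\}$, since the sum in (5.1) would then be $2(1-p_\rho p_{\bar\rho})<2$. In particular, the base case is vacuous. So there are $\sigma$ and $\tau\notin\{\sigma,\bar\sigma\}$ with $0<p_\sigma,p_\tau<1$. As $\tau\neq\bar\sigma$, there is a position $j$ with $\sigma_j=\tau_j=:e$.

Move $(p_\sigma,p_\tau)$ along the line

$$
(p_\sigma+t\,p_{\bar\tau},\ p_\tau-t\,p_{\bar\sigma}),\qquad t\in\mathbb R,
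$$

keeping all other coordinates fixed. The sum in (5.1) does not change. The line meets the boundary of the unit square in two rational points. These give vectors $p'$ and $p''$ with $p=\theta p'+(1-\theta)p''$ for a rational $\theta\in(0,1)$. Each of $p',p''$ has either a zero coordinate or fewer coordinates below 1 than $p$. Hence the lemma holds for them, with integers $D'$ and $D''$. Let $D$ be $D'D''$ times the denominator of $\theta$.

Split $E_j^e$ into two summands, containing fractions $\theta$ and $1-\theta$ of its dimension. Both dimensions are multiples of $D'D''$. This induces splittings $E=E'\oplus E''$, and $E_\rho=E'_\rho\oplus E''_\rho$ whenever $\rho_j=e$. Choose the subspaces as follows.

- If $\rho_j=e$, let $L_\rho=L'_\rho\oplus L''_\rho$. Here $L'_\rho$ is spanned by $p'_\rho\dim E'_\rho$ generic rank-1 tensors of $E'_\rho$, and $L''_\rho$ by $p''_\rho\dim E''_\rho$ generic rank-1 tensors of $E''_\rho$.
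- If $\rho_j\ne e$, then $p'_\rho=p''_\rho=p_\rho$. Let $L_\rho$ be spanned by $p_\rho\dim E_\rho$ generic rank-1 tensors of $E_\rho$.

In both cases $\dim L_\rho=p_\rho\dim E_\rho$. Exactly one of $\rho,\bar\rho$ has $j$th entry $e$, so every $L_\rho\otimes L_{\bar\rho}$ is the direct sum of its parts in $E'$ and $E''$. The same is then true of the intersection (5.2). Its two parts vanish by the lemma for $p'$ and for $p''$. ∎

### 5.3. Generic rank bounds

**Proposition 5.4.** *Let $\lambda>0$ be rational with $\lambda^2\le1-2^{1-k}$. There is an integer $D$, depending only on $k$ and $\lambda$, with the following property. Suppose all $I_j\ge D$, $j\le k$, and put*

$$
t_j=\lfloor I_j/D\rfloor,\qquad r=\lambda\prod_{j=1}^k(Dt_j),\qquad \eta=\sum_{j=1}^k\frac1{t_j}.
$$

*Then $z(R)=0$ for all $R\le(1-\sqrt{2\eta})\,r$.*

*Proof.* The constant choice $p_\sigma=\lambda$ satisfies (5.1). Take $D$ from Lemma 5.3. In $\mathbb F^{I_j}$, choose $D$-dimensional subspaces $F_{j,1},\dots,F_{j,t_j}$ whose sum is direct. For each multi-index $u=(u_1,\dots,u_k)$, let $L_u$ be spanned by $\lambda D^k$ generic rank-1 tensors in $F_u=\bigotimes_jF_{j,u_j}$. Then $L=\bigoplus_uL_u$ has a basis of $r$ rank-1 tensors.

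Let $C\in(L\otimes L)\cap S$, and write $C=\sum_{u,v}C_{uv}$ with $C_{uv}\in L_u\otimes L_v$. Suppose that $u_j\ne v_j$ for all $j$. Put $E_j^0=F_{j,u_j}$ and $E_j^1=F_{j,v_j}$. Let $u^\sigma$ have $j$th entry $u_j$ if $\sigma_j=0$, and $v_j$ if $\sigma_j=1$. These $2^k$ multi-indices are distinct, so the subspaces $L_{u^\sigma}\subseteq E_\sigma$ are jointly generic.

The operator $\prod_{j:\sigma_j=1}P_j$ fixes $C$ and permutes the blocks $F_u\otimes F_v$. It therefore carries $C_{uv}$ to $C_{u^\sigma u^{\bar\sigma}}\in L_{u^\sigma}\otimes L_{u^{\bar\sigma}}$, and it does so by reordering factors. Hence, as an element of $E$, the block $C_{uv}$ lies in the intersection (5.2), and $C_{uv}=\mathbf 0$. Only finitely many generic conditions are involved, so this holds for all such $(u,v)$ at once.

The remaining pairs have $u_j=v_j$ for some $j$, and make up a fraction at most $\eta$ of all pairs. By Lemma 5.2, $z(r)\le\eta r^2$. If $R\le r$ and $z(R)>0$, then Lemma 5.1 gives

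$$
\tfrac12(r-R)^2<\binom{r-R+2}2\le\eta r^2,
$$

that is, $R>(1-\sqrt{2\eta})\,r$. ∎

*Proof of Theorem 2.2.* (i) Lemma 5.2 with $L=V$ gives $z(N)\le H-N$. Now apply Lemma 5.1 with $r=N$.

(ii) The hypothesis implies

$$
R\le1+\sqrt{2(1-\varepsilon)q}. \tag{5.3}
$$

Choose $k_0$ with $(3/4)^{k_0}\le\varepsilon^2/8$, and first let $k\ge k_0$. Since $H\ge N$, we have $2q\le N^2$, and (5.3) yields $N-R+1\ge\varepsilon N/2$. Since all $I_j\ge2$, we also have $H\le(3/4)^kN^2$. Thus $R\le N$ and $\binom{N-R+2}2>\varepsilon^2N^2/8\ge H$, so (i) applies.

Next fix $k<k_0$, put $\mu=\sqrt{1-2^{1-k}}$, and let $\min_{j\le k}I_j\to\infty$. By (2.3),

$$
\frac{2q}{N^2}=1+\frac1N-2\prod_{j=1}^k\frac{I_j+1}{2I_j}\longrightarrow\mu^2 .
$$

So (5.3) gives $R\le(\mu\sqrt{1-\varepsilon}+o(1))N$. Choose a rational $\lambda$ with $\mu\sqrt{1-\varepsilon}<\lambda\le\mu$. In Proposition 5.4 we have $r/N\to\lambda$ and $\eta\to0$. Hence the proposition applies once $\min_{j\le k} I_j$ exceeds a threshold depending on $k$ and $\varepsilon$. Take $K$ larger than $k_0$ and these finitely many thresholds. ∎

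### 5.4. Numerical examples

Table 1 evaluates the bounds for the three formats considered in [10]. For comparison, it includes the bound $R\le q/N$ for full column rank that results from [8, Theorem 2].

**Table 1.** *Largest R allowed by each bound.*

| $I_1\times\cdots\times I_k$ | Bound (2.2) | Uniqueness, Theorem 2.1 | Rank, [8] | Rank, Theorem 2.2(i) |
|---|---|---|---|---|
| 2×3×4 | 16 | 17 | 5 | 7 |
| 2×3×4×2 | 36 | 40 | 13 | 18 |
| 2×3×2×2×3 | 58 | 64 | 23 | 31 |

## 6. Discussion

For generic $\mathbf A^{(1)},\dots,\mathbf A^{(n-1)}$ and $\operatorname{rank}\mathbf A^{(n)}=R$, uniqueness holds throughout the range claimed in [10]. The proof needs only Lemmas 3.1 and 4.1 and a comparison of the two bounds.

Theorem 2.2(ii) also applies to the problem of [4, 8], where $k=2$. There $L$ is spanned by $s$ generic rank-1 matrices $\mathbf v_1,\dots,\mathbf v_s$ and $R-s$ generic matrices. The algorithm of [8] succeeds if $(L\otimes L)\cap S$ is spanned by the $\mathbf v_i\otimes\mathbf v_i$ with $i\le s$; see [4, Propositions 2.3 and 2.4]. By semicontinuity, one example suffices.

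Take independent rank-1 matrices $\mathbf x_0,\dots,\mathbf x_R$ whose matrix $\mathbf U$ has full column rank. Put $\mathbf v_i=\mathbf x_i$ for $1\le i\le s$ and $\mathbf v_i=\mathbf x_i+\mathbf x_0$ for $s<i\le R$. By Lemma 5.2, every element of $(L\otimes L)\cap S$ has the form $\sum_{i=0}^R d_i\,\mathbf x_i\otimes\mathbf x_i$. Its column space lies in $L$, so $d_i\ne0$ forces $\mathbf x_i\in L$, that is, $1\le i\le s$. Hence, for fixed $\varepsilon>0$ and sufficiently large $\min(I_1,I_2)$, the algorithm generically succeeds for all $s\le R\le(1/\sqrt2-\varepsilon)I_1I_2$.

Assertion (B) under the exact bound (2.2) is not proved here, and we know of no counterexample. Our method discards the blocks $C_{uv}$ with some $u_j=v_j$, and needs divisible dimensions. Both cause a loss. Moreover, Theorem 2.2(ii) does not cover formats of bounded order with a small generic mode, such as $3\times I_2$ with $I_2\to\infty$. For these, only part (i) applies.
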